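# The Price of Private Samples in No-Regret Caching Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** The NFPL policy of Ben Mazziane, Faticanti, Alouf and Neglia gives a single cache regret of order $\sqrt T$ over $T$ requests, even if each request is observed only with probability $p$. Its extension to bipartite caching networks was left open. We determine how far this extension can go when each cache draws its own sample and the caches pay $\lambda$ every time they exchange information. Unless the network splits into pools of interchangeable caches, the minimax regret is of order

$$\min\Big\{T,\ \sqrt{T/p}+\sqrt T\,\big(\tfrac{1-p}{p}\min\{\lambda,T\}\big)^{1/4}\Big\}.$$

For fixed $p<1$, regret $R$ therefore takes $\Theta(T^2/R^3)$ exchanges, and the single-cache rate takes $\Omega(\sqrt T)$ of them. Pooled networks are true exceptions: they come within a logarithmic factor of $\sqrt{T/p}$ without communicating. For two caches with different delays and no communication, we also find the exact dependence on the cache size.

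**Index Terms.** Caching networks, online learning, lower bounds, Follow-the-Perturbed-Leader.

## I. Introduction

No-regret caching policies compete with the best static cache allocation on every request sequence. A cache of capacity $C$ that sees all $T$ requests has optimal regret $\Theta(\sqrt{CT})$ [2], [3].

Ben Mazziane et al. [1] extended this guarantee to *Bernoulli Partial Observability* (BPO), where each request is seen with probability $p$. Their NFPL policy adds uniform noise to the observed request counts and stores the leading files. The variant S-NFPL draws the noise once. The variant L-NFPL rounds the counts to a random grid, so that its state changes only $O(\sqrt{CT})$ times in expectation.

A main motivation in [1] is femtocaching [4], where several caches, called *helpers*, serve overlapping groups of users and continual communication is expensive. The analysis in [1] covers one cache, and the network problem is proposed as future work. If all helpers share one sample, the same analysis gives regret $O(\sqrt T)$. If each helper has its own sample, there is a new obstacle. Two helpers may prefer different, almost equally good allocations. When each implements its own part, some files are stored twice and others not at all. We determine the cost of this obstacle.

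### A. Contributions

*Our main result is a tight lower bound showing that, in every network that is not a union of pools of interchangeable helpers, the regret grows as the fourth root of the price of communication* (Theorem 1). The bound allows shared randomness, messages of any length and adaptively chosen communication times. A multiscale version of L-NFPL attains it.

Two further results complete the picture. Theorem 2 shows that pooled networks need no communication, so every network falls in one of two classes. Theorem 3 treats one user and two silent helpers with different delays, with constants independent of the cache and catalog sizes. In that network, the rate $\sqrt{CT}$ survives only if each helper overlooks $O(C)$ requests of the entire trace.

### B. Road map

Section II defines the model and Section III reviews earlier work. Section IV presents the results, and Section V concludes. Full proofs are in the supplementary material, Section VI.

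## II. Problem Formulation

Write $[n]=\{1,\dots,n\}$. A *network* has a finite set $\mathcal U$ of users, $m$ helpers of capacity $C$, a catalog $[N]$, and weights $w_{uj}\in[0,1]$, not all zero. The weight $w_{uj}$ is the delay saved when helper $j$ serves user $u$. Let $J_u=\{j:w_{uj}>0\}$.

A configuration $\mathbf S=(S_1,\dots,S_m)$ assigns $C$ files to each helper. As in [2], [4], its utility for a request $(u,f)$ is

$$U(\mathbf S,(u,f))=\max\{w_{uj}:f\in S_j\},\qquad \max\emptyset=0.$$

An oblivious adversary fixes requests $r_t=(u_t,f_t)$ for $t\in[T]$, where $T\ge2$. The helpers know all parameters and share a clock and an unlimited random seed. Step $t$ has three stages.

1. Any helper may call a *synchronization*. If one does, the network pays $\lambda$, and all helpers learn everything that any of them knows.
2. Each helper $j$ chooses $S_j(t)$ from its own information.
3. The request is served. Helper $j$ observes $r_t$ if $\delta_{t,j}=1$, and receives no other feedback.

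The $\delta_{t,j}$ are independent Bernoulli variables with mean $p\in(0,1)$. Throughout,

$$\sigma^2=(1-p)/p.$$

A helper may overhear users that it cannot serve. This only strengthens the lower bounds, and it is irrelevant when all weights are positive. With one user, one helper and weight one, the model is the BPO model of [1].

If a policy $\mathcal A$ makes $K$ synchronizations, its regret is

$$\mathcal R_T(\mathcal A)=\sup_{r_1,\dots,r_T}\Big\{\max_{\mathbf S}\sum_tU(\mathbf S,r_t)-\mathbb E\sum_tU(\mathbf S(t),r_t)+\lambda\,\mathbb EK\Big\}.$$

Let $\mathcal R_T^*(\lambda)$ be the infimum over policies. The value $\lambda=\infty$ forbids synchronization.

A network is **pooled** if each user $u$ gives equal weights to all helpers in $J_u$, and any two sets $J_u,J_{u'}$ are equal or disjoint. A user with two different delays, or two partly overlapping neighborhoods, makes a network non-pooled.

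Unless stated otherwise, hidden constants may depend on the network, including $N$ and $C$, but not on $T$, $p$ or $\lambda$.

## III. Background and Related Work

### A. Perturbed leaders with sampled requests

Identify the possible requests with the coordinates of $\mathbb R^d$, and each decision with its vector of utilities. Let $\mathcal X\subset[0,1]^d$ be the finite set of decisions. Let $\mathrm{lead}(z)$ maximize $\langle x,z\rangle$ over $\mathcal X$, with a fixed tie-breaking rule. Let $\hat n(t)$ count the requests seen by one observer in steps $1,\dots,t$. We use the following form of the analysis in [7] and [1].

> **Lemma 1.** Suppose $\|x\|_1\le D$ on $\mathcal X$. Let $\Gamma\in[0,\bar\eta]^d$ be independent of the observations, and be the sum of a uniform vector on $[0,\eta]^d$ and an independent vector. If the decision at each step $t$ has the law of $\mathrm{lead}(\hat n(t-1)+\Gamma)$, then the regret is at most $D\bar\eta/p+T/\eta$.

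*Proof.* The be-the-leader inequality [7] gives, for every $x\in\mathcal X$,
$$\sum_t\delta_t\,\mathrm{lead}(\hat n(t)+\Gamma)_{r_t}\ge\langle x,\hat n(T)\rangle-D\bar\eta.$$
Shifting one coordinate of $\Gamma$ by one changes its law by at most $1/\eta$ in total variation. Take expectations and divide by $p$. ∎

For one cache, optimizing $\eta$ gives $2\sqrt{CT/p}$. This is the usual dependence on $p$ in label-efficient prediction [8], and it is our baseline.

### B. Networks and coordination

**Caching networks.** The bipartite policies of [2], [3], [5] are centralized. The distributed policy of [6] exchanges messages at each request. A direct extension of [1] runs L-NFPL at one helper and announces every change. It makes at most $pT/\eta$ announcements in expectation, so Lemma 1 gives regret $O(\sqrt{T/p}+\sqrt{\lambda T})$. The square root of $\lambda$ is optimal when one pays for switches [16]. We show that it is not optimal when one pays for communication. Communication has also been studied for distributed experts [17], where only one site acts at each step.

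**Replicability.** Impagliazzo et al. [9] introduced learning algorithms whose outputs agree on independent samples. They used random rounding and proved a lower bound for a biased coin. Ahmadi et al. [10] deduced that online learners agreeing with probability $1-\rho$ have regret $\Omega(\sqrt T/\rho)$. They also gave a blocked lazy leader with regret $\tilde O(T^{5/6})$. Balancing $\sqrt T/\rho$ against $\rho T$ suggests the exponent $3/4$ that we obtain at $\lambda=\infty$. These results do not cover communication, or overlapping samples of one trace.

**Multi-player bandits.** For interchangeable players with independent *stochastic* observations, Bubeck and Budzinski [11] and Bubeck, Budzinski and Sellke [12] obtain regret $O(\sqrt{T\ln T})$ without collisions. A simpler random-threshold strategy in [11] has regret $\tilde O(T^{3/4})$. Theorem 2 builds on the tree of assignments in [12] and handles adversarial sequences. In the adversarial models of [13], [14], collisions affect the feedback and can carry messages. Our helpers have no such channel.

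**Table I.** Regret for a fixed network and fixed $p<1$, with $1\le\lambda\le T$.

| Setting | Regret | Source |
|---|---|---|
| One cache | $\Theta(\sqrt T)$ | [1], [3] |
| Any network, announcing L-NFPL's changes | $O(\lambda^{1/2}\sqrt T)$ | follows from [1], [7] |
| Non-pooled network | $\Theta(\lambda^{1/4}\sqrt T)$ | Thm. 1 |
| Non-pooled network, no communication | $\Theta(T^{3/4})$ | Thms. 1, 3 |
| Pooled network, no communication | $\tilde\Theta(\sqrt T)$ | Thm. 2 |

## IV. The Minimax Regret of Caching Networks

### A. Policy description

The policy that matches our lower bound, T-NFPL, applies the rounding of L-NFPL separately to dyadic blocks of time. Summing noisy dyadic blocks is a standard device in private counting [18]. Reporting only when a local threshold is reached is standard in distributed monitoring [19].

Let $d=|\mathcal U|N$ and $V=p(1-p)$, and set

$$\ell=\max\{\min\{\lambda,T\},1/V\},\qquad G=\sqrt T(\sigma^2\ell)^{1/4}.$$

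For each level $k=0,\dots,\lceil\log_2\max\{T,\ell\}\rceil$, set

$$x_k=2^k/\ell,\quad \epsilon_k=\min\{x_k,1/x_k\},\quad \eta_k=pG\epsilon_k^{1/8},\quad \rho_k=\sqrt{V\ell}\,x_k^{3/4}.$$

The seed supplies independent uniform shifts $\gamma_k\in[0,\eta_k)^d$. Let $\lceil y\rceil_k$ round each coordinate $y_i$ up to the grid $\gamma_{k,i}+\eta_k\mathbb Z$.

The blocks of level $k$ are the intervals $\{i2^k+1,\dots,(i+1)2^k\}$. The binary expansion of $t-1$ partitions $[t-1]$ into blocks $I_k(t)$, at most one per level. Put $I_k(t)=\emptyset$ at unused levels. Let $\hat n^j(I)$ count the requests that helper $j$ observed in $I$.

> **Algorithm 1: T-NFPL, step $t$.**
> 1. For each block $I$ that ended at step $t-1$ and has length $2^k>\ell$, helper 1 checks whether some coordinate of $\hat n^1(I)$ is within $\rho_k$ of its level-$k$ grid. If so, it calls a synchronization, and every helper $j$ replaces $\hat n^j(I)$ by $\hat n^1(I)$, for this block only.
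> 2. Helper $j$ computes $z^j(t)=\sum_k\lceil\hat n^j(I_k(t))\rceil_k$.
> 3. Helper $j$ stores its part of the configuration $\mathrm{lead}(z^j(t))$.

### B. Non-pooled networks

> **Theorem 1.** For every non-pooled network with $N\ge mC$, every $p\in(0,1)$ and every $\lambda\in[0,\infty]$,
> $$\mathcal R_T^*(\lambda)=\Theta\Big(\min\Big\{T,\ \sqrt{T/p}+\sqrt T\big(\sigma^2\min\{\lambda,T\}\big)^{1/4}\Big\}\Big).$$

**Difficulty in proving Theorem 1.** Silence carries information. Helpers can speak only when a decision is close, so counting cache changes gives no lower bound on communication. Also, when $p$ is near one, the samples almost coincide. The lower bound must then extract disagreement from the few requests that a helper overlooks.

*Sketch of the proof.* The adversary uses epochs of length $n\approx\min\{\lambda,T\}$, in which a synchronization never repays its price. In each epoch it biases two files by a fresh random amount of order $a=(\sigma^2/n)^{1/4}$. Lemma 2 shows that silent helpers lose at least as much by disagreeing as they gain by following this bias. The best static configuration gains order $a\sqrt{nT}$ from the accumulated biases.

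In T-NFPL, blocks shorter than $\ell$ pay for disagreements and longer blocks mainly pay for synchronizations. Both costs decay geometrically away from length $\ell$. Sections VI-A to VI-C give the details.

### C. Pooled networks

> **Theorem 2.** For every pooled network with $N>mC$, every $p\in(0,1)$ and every $\lambda\in[0,\infty]$,
> $$\Omega\big(\min\{T,\sqrt{T/p}\}\big)\le\mathcal R_T^*(\lambda)\le O\big(\sqrt{T/p}\,\ln^{3/2}T\big).$$
> The upper bound uses no synchronization.

*Sketch of the proof.* We construct a random assignment of files to cache slots with two properties. Nearby count vectors give assignments that differ in at most one slot, which prevents duplicates. The stored set also has *exactly* the distribution prescribed by a log-barrier learner. The second property is what allows adversarial requests. See Section VI-D.

### D. Dependence on the cache size

The *two-tier network* has one user and two helpers, with weights $1$ and $1/2$.

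> **Theorem 3.** For the two-tier network with $N\ge2C$,
> $$\mathcal R_T^*(\infty)=\Theta\Big(\min\Big\{T,\ \sqrt{CT/p}+(\sigma^2C)^{1/4}T^{3/4}\Big\}\Big),$$
> with absolute constants. The lower bound holds for i.i.d. requests. The upper bound is attained by S-NFPL with shared, retuned noise.

The proof is in Section VI-E.

**Sensitivity to overlooked requests.** Suppose each helper overlooks $k=(1-p)T\le T/2$ requests on average, and $T\ge C$. Theorem 3 then gives regret $\Theta\big(\sqrt{CT}\,(1+k/C)^{1/4}\big)$. Observing 99% of the requests is thus not enough to keep the single-cache rate.

### E. Trade-off between regret and communication

> **Corollary 1.** Fix $p\in(0,1)$ and a network as in Theorem 1, and let constants depend on both. There is $c>0$ such that the following holds for $\sqrt T\le R\le cT^{3/4}$. Any policy with regret at most $R$, not counting synchronization costs, makes $\Omega(T^2/R^3)$ synchronizations in expectation on some sequence. T-NFPL achieves regret $O(R)$ with $O(T^2/R^3)$ expected synchronizations.

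*Proof.* Let $\bar K$ be the policy's largest expected number of synchronizations. Theorem 1 gives $c>0$ such that $R+\lambda\bar K\ge2c\sqrt T\lambda^{1/4}$ for all $\lambda\le T$. Taking $\lambda=(R/c)^4/T^2$ yields $\bar K\ge R/\lambda=c^4T^2/R^3$. For this $\lambda$, Section VI-C bounds the lost utility and the synchronization cost of T-NFPL separately by $O(G)=O(R)$. ∎

At $R=\sqrt T$, announcing every change of L-NFPL is therefore optimal up to a constant. At $R=T^{2/3}$, that scheme can make order $T^{1/3}$ announcements, whereas a constant expected number of synchronizations suffices.

## V. Conclusion

Under private sampling, the $\sqrt T$ guarantee of NFPL extends without communication, up to logarithms, exactly to the pooled networks. In all other networks the regret follows a fourth-root law in the price of communication.

Theorems 1 and 2 concern fixed networks and make no claim of computational efficiency. T-NFPL calls an offline placement oracle, and the constant in Theorem 2 grows very quickly with $N$. The logarithmic gap in Theorem 2 and the joint dependence on $C$ and $\lambda$ remain open.

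## VI. Supplementary Material

### A. An inequality for subsampled coins

Part (b) below says that a decision can follow a small bias only if it remains random given the *complete* trace. Passing a smoothed function through a cutoff is an idea from work on noise sensitivity [20]. A cubic potential also appears in the replicability bound of [15].

> **Lemma 2.** Let $\theta$ be uniform on $[-a,a]$, with $a\le1/2$. Given $\theta$, let $X=(X_1,\dots,X_k)$ be independent signs with mean $\theta$. Reveal each sign independently with probability $p$. Let $F\in[0,1]$ be a function of the revealed positions and values, and put $g=\mathbb E[F\mid X]$. Then:
>
> (a) $|\mathbb E[\theta F]|\le a^2\sqrt{pk}$.
>
> (b) $|\mathbb E[\theta F]|\le\kappa\,\mathbb E[g(1-g)]$, where $\kappa=a+3a^2(\sqrt k/\sigma+1/\sigma^2)$.

*Proof.* For a polynomial $\psi$, integration by parts gives

$$|\mathbb E[\theta\psi(\theta)]|=\tfrac12\big|\mathbb E[(a^2-\theta^2)\psi'(\theta)]\big|\le\tfrac{a^2}2\,\mathbb E|\psi'(\theta)|.\tag{1}$$

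Write $\mathbb E_\theta$ for expectation given $\theta$. Let $\delta_s$ indicate that $X_s$ is revealed, and let $\xi_s=X_s/(1+\theta X_s)$. Then $\mathbb E_\theta\xi_s=0$ and $|\xi_s|\le2$.

For (a), we have $\frac d{d\theta}\mathbb E_\theta F=\mathbb E_\theta[F\sum_s\delta_s\xi_s]$. By Cauchy–Schwarz, its absolute value is at most $2\sqrt{pk}$. Apply (1).

For (b), put $g_s=\mathbb E[F\mid X,\delta_s=0]$ and $\Delta_s=g-g_s$. Given $X$, the $\delta_s$ are independent with variance $p(1-p)$, and $\mathrm{Cov}(F,\delta_s\mid X)=(1-p)\Delta_s$. Bessel's inequality gives

$$\sigma^2\sum_s\Delta_s^2\le\mathrm{Var}(F\mid X)\le g(1-g).\tag{2}$$

In particular, $\sum_s|\Delta_s|\le\sqrt k/(2\sigma)$.

Let $\phi(y)=3y^2-2y^3$. Since $g_s$ does not depend on $X_s$,

$$\frac d{d\theta}\mathbb E_\theta\phi(g)=\sum_s\mathbb E_\theta\big[(\phi(g)-\phi(g_s))\,\xi_s\big].$$

Taylor's formula at $g$ gives $|\phi(g)-\phi(g_s)|\le6g(1-g)|\Delta_s|+3\Delta_s^2$. With (2), this yields

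$$\Big|\frac d{d\theta}\mathbb E_\theta\phi(g)\Big|\le6\big(\sqrt k/\sigma+1/\sigma^2\big)\,\mathbb E_\theta[g(1-g)].$$

Finally, $\mathbb E[\theta F]=\mathbb E[\theta g]$ and $|g-\phi(g)|\le g(1-g)$. Apply (1) to $\psi(\theta)=\mathbb E_\theta\phi(g)$. ∎

We will use one consequence of the formula for $\kappa$. For $c\le1/6$,

$$k\le n,\quad 1/n\le\sigma^2\le n,\quad a=c(\sigma^2/n)^{1/4}\quad\Longrightarrow\quad\kappa\le c+6c^2\le2c.\tag{3}$$

### B. Proof of Theorem 1: lower bound

Given a request distribution $P_0$ and a user $u$, let $W(\mathbf S)$ be the expected utility under $P_0$ and let $W^*$ be its maximum. Put

$$L(\mathbf S)=U(\mathbf S,(u,1))-U(\mathbf S,(u,2)).$$

> **Lemma 3.** In a non-pooled network with $N\ge mC$, there are a user $u$, a set of helpers $J\supseteq J_u$ and a distribution with $P_0(u,1)=P_0(u,2)=q>0$ such that:
>
> (i) every maximizer of $W$ stores each of files 1 and 2 exactly once within $J$;
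>
> (ii) there are maximizers $\mathbf S^\pm$ with $L(\mathbf S^\pm)=\pm L_0$, where $L_0>0$.

*Proof.* Suppose some user $u$ has two different positive weights. Take $J=J_u$, and let $u$ request the files $[\,|J|C\,]$ uniformly. The maximizers are the configurations in which the caches of $J$ partition these files. For (ii), place files 1 and 2 at helpers with different weights, in either order.

Otherwise there are users $u,u'$ with $J_u\cap J_{u'}\ne\emptyset$ and $J_{u'}\not\subseteq J_u$. Take $J=J_u\cup J_{u'}$. Choose disjoint file sets $A'\supseteq\{1,2\}$ and $A$ of sizes $|J_{u'}|C$ and $|J_u\setminus J_{u'}|C$. Give mass $q$ to each of $(u',f)$ and $(u,f)$ for $f\in A'$, and mass $2q$ to $(u,f)$ for $f\in A$, with $q$ fixed by normalization.

The contribution of $u'$ to $W$ is maximal exactly when the caches of $J_{u'}$ partition $A'$. That of $u$ is maximal exactly when the caches of $J_u$ hold distinct files of $A\cup A'$, including all of $A$. Both hold exactly when $J_{u'}$ partitions $A'$ and $J_u\setminus J_{u'}$ partitions $A$. This is feasible, which proves (i). For (ii), place one of files 1 and 2 in $J_u\cap J_{u'}$ and the other in $J_{u'}\setminus J_u$. ∎

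Let $P_\theta$ agree with $P_0$, except that $(u,1)$ and $(u,2)$ have masses $q(1+\theta)$ and $q(1-\theta)$. The expected utility under $P_\theta$ is $W+q\theta L$. We regard these two requests as the signs $+1$ and $-1$.

The request sequences below are random and independent of the seed, so we fix the seed. The *background* specifies which steps carry a sign, all the other requests, and who observed those other requests. It is independent of $\theta$. Given the background, the signs follow the model of Lemma 2.

**The sampling term.** Draw one $\theta$ uniformly from $[-a,a]$, and draw all requests independently from $P_\theta$. Choosing between $\mathbf S^\pm$ by the sign of $\theta$ shows that the static optimum earns at least $T(W^*+qL_0a/2)$ in expectation.

Each sign reaches some helper with probability at most $mp$. Apply Lemma 2(a) to $(1+L(\mathbf S(t)))/2$, averaged over which helpers received each revealed sign. This gives $\mathbb E[\theta L(\mathbf S(t))]\le2a^2\sqrt{mpT}$, whatever the communication. With $a=\min\{1/2,L_0/(8\sqrt{mpT})\}$, we obtain

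$$\mathcal R_T^*(\lambda)\ge qL_0aT/4=\Omega\big(\min\{T,\sqrt{T/p}\}\big).\tag{4}$$

Only property (ii) was used.

**The coordination term.** Let $n=\lfloor\min\{\lambda,T\}\rfloor$. If $n=0$, or if $\sigma^2\notin[1/n,n]$, then $\sigma^2\min\{\lambda,T\}\le2/p^2$ and (4) suffices. Assume from now on that $1/n\le\sigma^2\le n$.

Write $F_{ji}=\mathbf 1(i\in S_j)$. There is a constant $b\in(0,1/3]$ such that, for every configuration and all $|\theta|\le b$,

$$W+q\theta L\le W^*+q\theta\sum_{j\in J}w_{uj}(F_{j1}-F_{j2})-b\sum_{i=1}^2\Big(\sum_{j\in J}F_{ji}-1\Big)^2.\tag{5}$$

For maximizers, (5) is an equality by (i). For the finitely many other configurations, $W^*-W>0$ and all remaining terms are $O(b)$.

Set $a=(b/2)(\sigma^2/n)^{1/4}$, so that $\kappa\le b$ by (3). Form $\lfloor T/n\rfloor$ epochs of length $n$. In epoch $e$, draw a fresh uniform $\theta_e\in[-a,a]$ and generate requests from $P_{\theta_e}$. Use $P_0$ for any leftover steps, where no policy earns more than $W^*$ per step in expectation.

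We claim that the policy's expected utility in an epoch, net of synchronization costs, is at most $nW^*$. Condition on everything before the epoch. Define a *silent run* of the epoch, in which each helper follows its rule as though no other helper ever calls. If its own rule calls a synchronization, it instead stores a fixed set until the epoch ends.

If the real run has no synchronization in the epoch, the two runs coincide. Otherwise the real run nets at most $n-\lambda\le0$. It therefore suffices to bound the utility of the silent run.

Fix a step of the silent run. Its expected utility is the expectation of the left side of (5), with $\theta=\theta_e$. Condition on the background of the earlier steps of the epoch, and let $X$ list their signs, of which there are at most $n$. Each $F_{ji}$ depends only on the signs revealed to helper $j$. For fixed $i$, these variables are thus independent given $X$. With $g_{ji}=\mathbb E[F_{ji}\mid X]$, Lemma 2(b) gives

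$$b\,\mathbb E\Big(\sum_{j\in J}F_{ji}-1\Big)^2\ge b\sum_{j\in J}\mathbb E[g_{ji}(1-g_{ji})]\ge\sum_{j\in J}|\mathbb E[\theta_eF_{ji}]|.$$

Since $qw_{uj}\le1$, the right side of (5) has expectation at most $W^*$. This proves the claim.

Let $Z=\sum_e\theta_e$. Choosing between $\mathbf S^\pm$ by the sign of $Z$, the static optimum earns at least $TW^*+qL_0n\,\mathbb E|Z|$. Since $\mathbb EZ^4\le3(\mathbb EZ^2)^2$, Hölder's inequality gives $\mathbb E|Z|\ge\frac a3\sqrt{\lfloor T/n\rfloor}$. Hence

$$\mathcal R_T^*(\lambda)=\Omega(a\sqrt{nT})=\Omega\big(\sqrt T(\sigma^2n)^{1/4}\big).$$

Together with (4), this proves the lower bound. ∎

### C. Proof of Theorem 1: upper bound

A fixed configuration has regret at most $T$. Also, $G$ is the larger of $\sqrt{T/p}$ and $\sqrt T(\sigma^2\min\{\lambda,T\})^{1/4}$. It suffices to show that T-NFPL has regret $O(G)$. The parameters satisfy

$$\sum_k\epsilon_k^{1/8}=O(1),\qquad\max_k\eta_k\ge\frac{pG}2,\qquad\frac{T\sqrt{V\ell}\,\epsilon_k^{1/4}}{\eta_k}=G\epsilon_k^{1/8}.\tag{6}$$

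**Learning.** The counts of helper 1 are never replaced. Given its observations, the rounding errors in $z^1(t)$ are independent and uniform on the cubes $[0,\eta_k)^d$. By Lemma 1, the configurations $\mathrm{lead}(z^1(t))$ have regret at most

$$\frac dp\sum_k\eta_k+\frac{2T}{pG}=O(G).$$

The network loses at most one more unit in each step where $z^j(t)\ne z^1(t)$ for some $j$.

**Disagreements.** Fix $j\ne1$ and a block $I$ of level $k$. Let $Z=\hat n^1(I)-\hat n^j(I)$, before any replacement. Each request in $I$ adds to one coordinate an independent symmetric variable whose second and fourth moments equal $2V$. The grid is independent of the counts, and it meets a given interval of length $y$ with probability at most $y/\eta_k$.

If $2^k\le\ell$, the two rounded vectors differ with probability at most

$$\sum_i\mathbb E|Z_i|/\eta_k\le\sqrt{2dV2^k}/\eta_k=\sqrt{2dV\ell}\,\epsilon_k^{1/2}/\eta_k.$$

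If $2^k>\ell$, then $V2^k\ge1$, so $\sum_i\mathbb EZ_i^4\le14(V2^k)^2$. A disagreement now requires a grid point between the two counts, at distance more than $\rho_k$ from the count of helper 1. Its probability is at most

$$\sum_i\frac{\mathbb E(|Z_i|-\rho_k)_+}{\eta_k}\le\frac{14(V2^k)^2}{\rho_k^3\eta_k}=\frac{14\sqrt{V\ell}\,\epsilon_k^{1/4}}{\eta_k}.$$

Summing over steps, helpers and levels gives $O(G)$ by (6).

**Synchronizations.** These occur only at levels with $\ell<2^k\le T$, and then $\lambda\le\ell$. Such a level has at most $T/2^k$ completed blocks. Each triggers a call with probability at most $2d\rho_k/\eta_k$. The expected cost of the level is at most

$$\frac{2dT\rho_k}{x_k\eta_k}=2dG\epsilon_k^{1/8}.$$

The sum over levels is $O(G)$. ∎

### D. Proof of Theorem 2

For the lower bound, let a user $u$ with $J_u\ne\emptyset$ request $|J_u|C+1$ files uniformly. A maximizer may omit either file 1 or file 2. So property (ii) of Lemma 3 holds, and (4) applies.

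For the upper bound, utilities and static optima add over the distinct sets $J_u$. It suffices to treat one such pool, with $M<N$ slots in total.

Let $\mathcal F$ be the family of $M$-subsets of $[N]$. For $z\in\mathbb R^N$, write $z(S)=\sum_{i\in S}z_i$. Define the log-barrier potential

$$\Psi(z)=\max_\nu\sum_{S\in\mathcal F}\big(\nu_S\,z(S)+\ln\nu_S\big),$$

where $\nu$ ranges over distributions on $\mathcal F$. The maximizer is $\nu_S(z)=1/(\tau(z)-z(S))$, where $\tau(z)>\max_Sz(S)$ is fixed by normalization. The largest probability lies in $[1/|\mathcal F|,1]$, so

$$1\le\tau(z)-\max_Sz(S)\le|\mathcal F|.$$

By monotonicity, $|\tau(z)-\tau(z')|\le M\|z-z'\|_\infty$.

> **Lemma 4.** There are $\varepsilon_0>0$, depending only on $N$ and $M$, and injections $\pi(z,\omega):[M]\to[N]$, for $z\in\mathbb R^N$ and $\omega\in[0,1)$, such that:
>
> (a) for uniform $\omega$, the range of $\pi(z,\omega)$ has law $\nu(z)$;
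>
> (b) if $\|z-z'\|_\infty\le\varepsilon_0$, then $\pi(z,\omega)$ and $\pi(z',\omega)$ differ in at most one slot, for every $\omega$.

*Proof.* We list assignments along a fixed walk, give each position a mass, and select the position at quantile $\omega$.

**The walk.** A node $v$ is a sequence of distinct files, each marked "in" or "out", such that the family $\mathcal F_v$ of sets consistent with the marks is nonempty. Its children mark one more file. Let $A_v$ be its set of unmarked files. Leaves have depth $N$ and determine one set. Write $u\preceq v$ if $u$ is $v$ or an ancestor of $v$.

Give each node an injection with range in $\mathcal F_v$, starting arbitrarily at the root. A child keeps its parent's injection if this respects the new mark. Otherwise, exchanging the newly marked file with a suitable unmarked file restores consistency and changes one slot.

Take a depth-first tour of the tree, recording every visit. Call the visits *positions*, and let $\Lambda$ be their number. Consecutive positions carry injections that differ in at most one slot. The *label* of a position is the range of its injection. The visits to the subtree of $u$ form an interval $I_u$. None of this depends on $z$.

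**The masses.** Let $z_{(M)}$ be the $M$-th largest coordinate of $z$, and put $h_i=1+|z_i-z_{(M)}|$. Set $a_{\rm root}=1$. For a child $c$ of $v$ that marks file $i$, set

$$a_c=a_v\,h_i/h(A_v).$$

For $S\in\mathcal F_v$, each $i\in A_v$ gives exactly one child consistent with $S$. By induction,

$$\sum_{\text{leaves }l\succeq v\text{ labeled }S}a_l=a_v.\tag{7}$$

Initially, put mass $a_l\nu_S$ on the position of each leaf $l$, where $S$ is its label. By (7), the label $S$ has total mass $\nu_S$, and $I_c$ has mass $a_c\nu(\mathcal F_c)$.

For internal nodes, define

$$b_u=\frac{a_u}{N\Lambda}\min_{S\in\mathcal F_u}\nu_S,\qquad\beta_v=\sum_{u\preceq v}b_u.$$

For each internal node $u$, each position $e\in I_u$, and each leaf $l\succeq u$ with the same label as $e$, transfer mass $b_ua_l/a_u$ from $l$ to $e$.

A leaf makes at most $N\Lambda$ transfers, each of at most a $1/(N\Lambda)$ fraction of its initial mass. So no leaf gives more than it had. By (7), position $e$ ends with mass at least the sum of $b_u$ over internal $u$ with $e\in I_u$. Transfers preserve the mass of every label.

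Let $\Phi_e(z)$ be the final mass of the first $e$ positions. Let $\pi(z,\omega)$ be the injection at the position $e$ with $\Phi_{e-1}(z)\le\omega<\Phi_e(z)$. This proves (a).

**Stability of subtree masses.** Let $\varepsilon=\|z-z'\|_\infty\le1$. Quantities without an argument are evaluated at $z$. The functions $h_i$ and $1/\nu_S$ are at least one and are $O(1)$-Lipschitz. Hence $h_i$, $\nu_S$, $a_u$, $b_u$ and their reciprocals change by factors $1+O(\varepsilon)$ between $z$ and $z'$. We claim that, for every child $c$ of a node $v$,

$$a_c\nu(\mathcal F_c)\text{ changes by }O(\varepsilon\beta_v).\tag{8}$$

Let $S^*$ index $M$ largest coordinates of $z$. Then $z(S^*)-z(S)=\sum_{i\in S\triangle S^*}(h_i-1)$. This has two consequences.

- If $i\in S\triangle S^*$, then $\nu_S\le1/h_i$.
- If $u$ is internal and $S^*\in\mathcal F_u$, then $S\triangle S^*\subseteq A_u$ for all $S\in\mathcal F_u$. Hence $1/\nu_S\le|\mathcal F|+h(A_u)$, and $a_u/h(A_u)=O(b_u)$.

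Suppose that $S$ and $S^*$ differ on a file $i$ marked along the path to $c$, and that the path marks $i$ on leaving a node $u$ with $S^*\in\mathcal F_u$. The two consequences give

$$a_c\nu_S\le\frac{a_uh_i}{h(A_u)}\cdot\frac1{h_i}=O(\beta_v).\tag{9}$$

If $S^*\notin\mathcal F_c$, use the first mark that $S^*$ violates. Then (9) applies to all $S\in\mathcal F_c$. So $a_c\nu(\mathcal F_c)=O(\beta_v)$, and the bound on relative changes gives (8).

If $S^*\in\mathcal F_c$, then (9) applies to all $S\notin\mathcal F_c$. In the identity

$$a_c\nu(\mathcal F_c)=a_c-\sum_{S\notin\mathcal F_c}a_c\nu_S,$$

the sum therefore changes by $O(\varepsilon\beta_v)$. Each factor $h_i/h(A_u)$ of $a_c$ is at most one and changes by $O(\varepsilon/h(A_u))$. Telescoping the product shows that $a_c$ changes by $O\big(\varepsilon\sum_{u\preceq v}a_u/h(A_u)\big)=O(\varepsilon\beta_v)$. This proves (8).

**Stability of the quantile.** Suppose positions $e$ and $e+1$ visit a node $v$ and one of its children, in either order. Both positions lie in $I_u$ exactly when $u\preceq v$. So both have mass at least $\beta_v$.

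The initial mass of the first $e$ positions is a sum of terms $a_c\nu(\mathcal F_c)$ over some children $c$ of nodes $u\preceq v$. By (8), it changes by $O(\varepsilon\beta_v)$. A transfer that crosses between $e$ and $e+1$ belongs to a node $u\preceq v$, has size at most $b_u$, and changes by $O(\varepsilon b_u)$. There are $O(1)$ transfers. Thus, for small enough $\varepsilon_0$ and $\varepsilon\le\varepsilon_0$, we have $|\Phi_e(z')-\Phi_e(z)|\le\beta_v$. It follows that

$$\Phi_{e-1}(z)\le\Phi_e(z')\le\Phi_{e+1}(z)\qquad(1\le e<\Lambda).$$

The positions selected at $z$ and $z'$ are therefore equal or consecutive. This proves (b). ∎

**The policy.** Assume $pT\ge\ln T$, since otherwise the trivial bound $T$ suffices. Let $w_t$ be the weight that user $u_t$ gives to the pool. The helpers share a uniform $\omega$. Helper $j$ computes

$$z^j(t)=\frac1\eta\sum_{s<t}\delta_{s,j}w_s\mathbf e_{f_s},\qquad\eta=c_0\sqrt{pT\ln T},$$

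and fills its own slots according to $\pi(z^j(t),\omega)$.

Each coordinate of $\eta(z^j(t)-z^{j'}(t))$ is a sum of independent centered variables bounded by one, with total variance at most $2pT$. Take the constant $c_0$ large. By Bernstein's inequality, at each step all the vectors $z^j(t)$ are pairwise within $\varepsilon_0$ with probability at least $1-1/T$.

On this event no file is stored twice. Indeed, two injections that differ in at most one slot agree on at least one of any two given slots, so they cannot place the same file in different slots.

Let $x_f(z)=\sum_{S\ni f}\nu_S(z)$. The vectors $z^j(t)$ have a common law; let $z(t)$ be one of them. By Lemma 4(a), the expected number of slots holding $f_t$ is $\mathbb E\,x_{f_t}(z(t))$. The total expected utility is therefore at least $\sum_tw_t\,\mathbb E\,x_{f_t}(z(t))-m$.

The gradient $\nabla\Psi=x$ is $O(1)$-Lipschitz, so

$$\mathbb E\,\Psi(z(T+1))-\Psi(0)\le\frac p\eta\sum_tw_t\,\mathbb E\,x_{f_t}(z(t))+O(pT/\eta^2).$$

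We have $\Psi(0)\le0$. Mixing a point mass at $S$ with a $1/T$ fraction of the uniform distribution shows that, for $z\ge0$,

$$\Psi(z)\ge(1-1/T)\,z(S)-|\mathcal F|\ln(|\mathcal F|T).$$

Take $S$ to be the static optimum and multiply by $\eta/p$. The regret is

$$O\big(1+(\eta/p)\ln T+T/\eta\big)=O\big(\sqrt{T/p}\,\ln^{3/2}T\big).\qquad∎$$

### E. Proof of Theorem 3

Here $U(\mathbf S,f)=\frac12\mathbf 1(f\in S_1)+\frac12\mathbf 1(f\in S_1\cup S_2)$, and all constants are absolute.

**Lower bound.** Draw $\theta_1,\dots,\theta_C$ independently and uniformly from $[-a,a]$, with $a\le1/2$, and put $\theta_{C+i}=-\theta_i$. Each request is for file $i\in[2C]$ with probability $(1+\theta_i)/(2C)$. Storing the more popular file of each pair at helper 1 and the other at helper 2 earns $3/4+a/8$ per step on average.

In any configuration, at least as many files of $[2C]$ are absent as are duplicated. So the number of absent files is at least $\frac12\sum_i(F_{1i}+F_{2i}-1)^2$. Since $1+\theta_i\ge1/2$, the expected utility is at most

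$$\frac34+\frac1{4C}\sum_{i=1}^{2C}Y_i,\qquad Y_i=\theta_iF_{1i}-\frac14(F_{1i}+F_{2i}-1)^2.$$

If $\mathbb EY_i\le a/8$ for every file and step, the regret is at least $aT/16$. We verify this condition for two values of $a$. Regard the requests to the pair of $i$ as signs, and condition on their background as in Section VI-B. The number $k$ of earlier signs is independent of $\theta_i$, and $\mathbb Ek\le T/C$.

First, Lemma 2(a) and Jensen's inequality give $\mathbb EY_i\le a^2\sqrt{pT/C}$. So $a=\frac18\min\{1,\sqrt{C/(pT)}\}$ is admissible. It gives regret $\Omega(\min\{T,\sqrt{CT/p}\})$.

Second, let $n=2T/C$. If $1/n\le\sigma^2\le n$ fails, then $\sigma^2n\le1/p^2$, so $(\sigma^2C)^{1/4}T^{3/4}\le\sqrt{CT/p}$ and we are done. Otherwise take $a=\frac18(\sigma^2/n)^{1/4}$.

When $k\le n$, (3) gives $\kappa\le1/4$. The two helpers are independent given the signs, so Lemma 2(b) shows that $Y_i$ has nonpositive conditional mean. The event $k>n$ has probability at most $1/2$, and on it the conditional mean is at most $\mathbb E(\theta_i)_+=a/4$. Thus $\mathbb EY_i\le a/8$, and the regret is $\Omega((\sigma^2C)^{1/4}T^{3/4})$.

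**The policy.** Set

$$s=\big\lceil14\sqrt{p(1-p)T/C}\big\rceil,\qquad\eta=\sqrt{spT/C},\qquad H=4pT/C.$$

The helpers share a uniform $\gamma\in[0,\eta]^N$. Helper $j$ ranks the files by $\hat n_i^j+\gamma_i$, where $\hat n^j$ holds its counts so far. Helper 1 stores its first $C$ files, and helper 2 stores those it ranks $C+1,\dots,2C$.

We show that the regret is at most

$$8\sqrt{sCT/p}=O\big(\sqrt{CT/p}+(\sigma^2C)^{1/4}T^{3/4}\big).$$

The regret never exceeds $T$, so we may assume $s\le pT/C$. Then $\eta\le pT/C$.

Let $A^j$ be the first $C$ files of helper $j$, and let $A^+$ be the first $2C$ files of helper 2. The utility for file $f$ is at least

$$\tfrac12\mathbf 1(f\in A^1)+\tfrac12\mathbf 1(f\in A^+)-\tfrac12\mathbf 1(f\in A^2\setminus A^1).$$

By Lemma 1 with capacities $C$ and $2C$, the first two terms have total regret at most $2C\eta/p+T/\eta$. The claimed bound follows once we prove, for every step and file, that

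$$\Pr(f\in A^2\setminus A^1)\le9s/\eta.\tag{10}$$

**Concentration of the admission threshold.** For a nonnegative random variable $Y$, write $Q(y)=\Pr(Y\ge y)$ and $\bar Y=\min\{Y,H\}$. Call $Y$ *steep* if

$$Q(y-s)\ge\frac{2Q(y)}{1+Q(y)}\qquad\text{for all }y\le H.$$

In words, lowering the level by $s$ at least doubles the odds of reaching it. Adding a nonnegative constant preserves steepness. We need three further facts.

*1) Every binomial variable with success probability $p$ is steep.* At each $y\le H$, it suffices to have

$$\Pr(Y<y-s)\le\tfrac12\Pr(Y<y)\quad\text{or}\quad Q(y)\le\tfrac12Q(y-s).$$

Let $\mu=\mathbb EY$. If $\mu\ge3H$, then for integers $1\le k\le H$,

$$\frac{\Pr(Y=k-1)}{\Pr(Y=k)}\le\frac H{\mu-H}\le\frac12.$$

Summing gives the first condition.

If $\mu<3H$, then $\mathrm{Var}\,Y\le s^2/16$. By Chebyshev's inequality, both conditions hold at $y_0=\mu+s/2$. The binomial distribution and survival functions are log-concave on the integers, and $s$ is an integer. Hence the first condition extends to all $y\le y_0$, and the second to all $y\ge y_0$.

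*2) The $C$-th largest of independent steep variables is steep.* It reaches $y$ exactly when at least $C$ of the variables do. Doubling the odds of each of these independent events reweights the probability of $k$ successes in proportion to $2^k$. This at least doubles the odds of $C$ or more successes. Raising the individual odds further can only increase them.

*3) Independent copies of a steep variable satisfy $\mathbb E|\bar Y-\bar Y'|\le4s$.* Steepness gives $Q(y-s)-Q(y)\ge Q(y)(1-Q(y))/2$. Therefore

$$\mathbb E|\bar Y-\bar Y'|=2\int_0^HQ(1-Q)\,dy\le4\int_0^H\big(Q(y-s)-Q(y)\big)\,dy\le4s.$$

**Proof of (10).** Condition on $\gamma_i$ for all $i\ne f$. Let $\tau^j$ be the $C$-th largest of $\hat n_i^j+\gamma_i$ over $i\ne f$. By the first two facts, $\tau^1$ and $\tau^2$ are independent copies of a steep variable, and so are $\hat n_f^1$ and $\hat n_f^2$. All four are independent of $\gamma_f$.

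If $f\in A^2\setminus A^1$ and $\tau^1<H$, then

$$\bar\tau^2-\min\{\hat n_f^2,H\}\le\gamma_f\le\bar\tau^1-\min\{\hat n_f^1,H\}.$$

By the third fact, this interval has expected length at most $8s$. So it contains $\gamma_f$ with probability at most $8s/\eta$.

If instead $\tau^1\ge H$, helper 1 has observed at least $C(H-\eta)\ge3pT$ requests. By Chebyshev's inequality, this has probability at most $1/(4pT)\le s/\eta$. Adding the two bounds proves (10), and with it Theorem 3. ∎
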